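\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\bigO}{\mathcal O}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\Orth}{Orth}

\title{One Potential for AdaGO: A Short Convergence Proof\\ for Adaptive Orthogonal Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AdaGO optimizer of Zhang, Liu and Schaeffer equips Muon with a scalar AdaGrad-type stepsize. Their main theorem gives an $\bigO(T^{-1/4})$ rate for smooth nonconvex losses under noise of bounded variance. Since the stepsize is correlated with the momentum error, their proof expands this error over the whole history and estimates two of its moments. We give a short, self-contained proof that needs neither the expansion nor these estimates. We add to the loss the squared nuclear-norm distance between the gradient and a moving average of the true gradients. This potential satisfies a one-step inequality on every sample path, for arbitrary nonnegative stepsizes, and only the variance of an average of the noise remains to be bounded. The resulting bound has explicit constants, has no logarithmic term, and allows larger learning rates. The same inequality yields the deterministic and momentum-free guarantees for AdaGO.
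\end{abstract}

\section{Introduction}
Most weights of a neural network are stored in matrices, and the Muon optimizer \cite{muon} uses this structure by stepping along the orthogonal factor of its momentum. That factor carries no information about the size of the gradient, so the length of each step must come from the stepsize. When the stepsize is computed from the stochastic gradients themselves, how much does a convergence proof need to know about it?

For $M\in\R^{m\times n}$ with reduced singular value decomposition $M=U\Sigma V^T$, let $\Orth(M):=UV^T$. Where this is not unique, any measurable choice will do. We write $\norm{\cdot}_2$, $\norm{\cdot}_*$ and $\norm{\cdot}_F$ for the spectral, nuclear and Frobenius norms, $\ip{A}{B}:=\operatorname{Tr}(A^TB)$, and $r:=\min\{m,n\}$. The matrix facts we need are
\begin{equation}\label{eq:facts}
\begin{gathered}
\norm{\Orth(M)}_2\le 1,\qquad \ip{M}{\Orth(M)}=\norm{M}_*,\\
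|\ip{A}{B}|\le\norm{A}_*\norm{B}_2,\qquad \norm{A}_*\le\sqrt r\norm{A}_F .
\end{gathered}
\end{equation}

Zhang, Liu and Schaeffer \cite{adago} introduced AdaGO, in which the orthogonalized momentum is scaled by a variant of the AdaGrad-Norm stepsize \cite{ward}. Their main result \cite[Theorem~3.3]{adago} is an $\bigO(T^{-1/4})$ bound on the average expected nuclear norm of the gradient over $T$ iterations. The difficulty lies in the sum $\sum_t\E[\alpha_t\norm{E_t}_*]$, where $\alpha_t$ is the stepsize and $E_t$ is the momentum minus the true gradient. Both factors depend on the same samples, so the usual bound on $\E\norm{E_t}_*$ does not suffice. Using the usual bound on $\E\norm{E_t}_F^2$ alone multiplies the smoothness constant in the leading term by $\sqrt r$, which gives a weaker theorem. The proof in \cite[Appendix~C]{adago} therefore splits the stepsize in two, unrolls $E_t$, and estimates both moments through a series of double sums.

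We avoid this by treating the two sources of error at different stages. One source is the lag of a moving average behind the current gradient. It can be absorbed into a potential, in the nuclear norm and before any expectation is taken, so its correlation with the stepsize never matters. The other source is a moving average of the noise, whose variance bound does not involve the stepsizes.

\subsection{Related work}
The standard analysis of normalized momentum methods is due to Cutkosky and Mehta \cite{cm}. It combines a descent inequality with a decomposition of the momentum error into noise and drift. Kovalev \cite{kovalev}, among others, extended it to general norms and to Muon with a constant stepsize. Our Lemma~\ref{lem:descent} is the familiar descent inequality from this line of work.

The other ingredients also have precedents. Liu, Gao and Yin \cite{lgy} compare the momentum with the moving average of the true gradients and bound the variance of the difference. Potentials consisting of the loss and a squared tracking error are used in Euclidean analyses such as \cite{storm,nasa}. The logarithmic sum in Lemma~\ref{lem:steps} is the usual AdaGrad estimate \cite{ward}. Separating stepsizes from errors by the Cauchy--Schwarz inequality is already a step in \cite{adago}. Our simplification comes from putting only the noise-free tracking error into the potential. Its recursion then needs no inner product and no expectation.

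Among later works, \cite{namo} studies Adam-type stepsizes for orthogonalized momentum, and \cite{minimax} adapts the AdaGO stepsize to minimax problems. Gratton and Toint \cite{gt} give a unified theory that covers a version of AdaGO without the stepsize floor or the clamp, under noise conditions stronger than bounded variance. Closest in technique, Aolaritei, Dupuis, Haddouche and Rebeschini \cite{stop} control accumulated squared momentum errors along the trajectory in order to build stopping rules. They require each stepsize to be chosen before the current sample is seen, which excludes AdaGO. They also work in the Frobenius norm and pay $\sqrt r$ on the whole error when passing to the nuclear norm. We know of no earlier proof of \cite[Theorem~3.3]{adago} other than the original.

\subsection{Contributions and organization}
We prove the main theorem of \cite{adago} by telescoping one potential. The proof uses only two properties of the stepsizes: a lower bound on each, and an upper bound on the sum of their squares. It removes the logarithmic term from the theorem and extends the admissible learning rates $\eta=T^{-a}$ from $a>3/8$ to $a>1/4$. Section~\ref{sec:algo} recalls the algorithm, Section~\ref{sec:conv} states the results, and Section~\ref{sec:end} concludes. The entire proof of the main theorem is in Appendices~\ref{app:lemmas} and~\ref{app:main}, and it relies on no result from the works cited above. Appendix~\ref{app:other} deduces the other two theorems of \cite{adago}.

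\section{AdaGO: The Algorithm}\label{sec:algo}
Algorithm~\ref{alg:adago} restates the method of \cite{adago}. The norm applied to $G_t$ may be any matrix norm.

\begin{algorithm}[H]
\caption{AdaGO \cite{adago}}\label{alg:adago}
\begin{algorithmic}[1]
\Require $\Theta_0\in\R^{m\times n}$; $\eta,\epsilon,\gamma,v_0>0$; $\mu\in[0,1)$; batch sizes $b_t\ge1$
\State $M_0\gets0$
\For{$t=1,\dots,T$}
\State Draw a stochastic gradient $G_t$ of the loss $\cL$ at $\Theta_{t-1}$, using $b_t$ samples
\State $M_t\gets\mu M_{t-1}+(1-\mu)G_t$
\State $v_t^2\gets v_{t-1}^2+\min\{\norm{G_t},\gamma\}^2$
\State $a_t\gets\min\{\norm{G_t},\gamma\}/v_t$ and $\alpha_t\gets\max\{\epsilon,\eta a_t\}$
\State $\Theta_t\gets\Theta_{t-1}-\alpha_t\Orth(M_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

The clamp $\gamma$ and the initial value $v_0$ enter our analysis only through
\[
\Lambda:=\ln\left(1+\frac{\gamma^2T}{v_0^2}\right).
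\]
Lemma~\ref{lem:steps} shows that $\sum_{t=1}^T\alpha_t^2\le\epsilon^2T+\eta^2\Lambda$. Hence, if $\eta^2\Lambda\le\epsilon^2T$, the root mean square of the stepsizes is at most $\sqrt2\,\epsilon$, although individual stepsizes can be much larger.

\section{Convergence Analysis}\label{sec:conv}
We work under the hypotheses of \cite{adago}. The starting point $\Theta_0$ is fixed, $\cL_\star:=\inf\cL$ is finite, and $\Delta:=\cL(\Theta_0)-\cL_\star$.

\begin{assum}\label{as:smooth}
The loss $\cL$ is differentiable, and there is $L>0$ such that
\[
\norm{\nabla\cL(\Theta)-\nabla\cL(\Theta')}_*\le L\norm{\Theta-\Theta'}_2
\qquad\text{for all }\Theta,\Theta'\in\R^{m\times n}.
\]
\end{assum}

\begin{assum}\label{as:noise}
There is $\kappa\ge0$ such that, for every $t$,
\[
\E\left[G_t\mid G_1,\dots,G_{t-1}\right]=\nabla\cL(\Theta_{t-1})
\qquad\text{and}\qquad
\E\norm{G_t-\nabla\cL(\Theta_{t-1})}_F^2\le\frac{\kappa^2}{b_t}.
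\]
\end{assum}

The main result, proved in Appendix~\ref{app:main}, concerns the stochastic method with momentum.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:smooth}--\ref{as:noise}, run Algorithm~\ref{alg:adago} with $b_t\equiv1$, $\epsilon=T^{-3/4}$, $1-\mu=T^{-1/2}$ and $\eta=T^{-(3/8+q)}$, where $q>-1/8$. If $T$ is large enough that $\Lambda\le T^{1/4+2q}$, then
\[
\frac1T\sum_{t=1}^T\E\norm{\nabla\cL(\Theta_{t-1})}_*\le\frac{3\Delta+5L+3\kappa\sqrt r}{T^{1/4}}.
\]
\end{thm}

For the same parameters, $q>0$ and large $T$, the bound in \cite[Theorem~3.3]{adago} is
\[
\bigO\left(\frac{\Delta+\kappa\sqrt r+L}{T^{1/4}}+\frac{L\sqrt r}{T^{1/4+q}}\left(\ln\left(\frac{\gamma^2}{v_0^2}T\right)+1\right)\right).
\]
Theorem~\ref{thm:main} implies this bound and shows that its second term can be dropped. The threshold on $T$ depends only on $q$ and $\gamma/v_0$. A bound for every $T$ and every choice of parameters is given in Eq.~\eqref{eq:general}. The exponent $1/4$ matches the lower bound of \cite{lower}.

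The proof also bypasses two steps of \cite[Appendix~C]{adago} that would need further justification. First, $E_1$ is bounded there as if it were pure noise. Since $M_0=0$, it also contains the term $-\mu\nabla\cL(\Theta_0)$, which we account for in the initial value of the potential. Second, the expansion of $\E\norm{E_t}_F^2$ there omits cross terms between the noise and later gradient differences, and these need not vanish. No such terms arise in our argument.

The next two theorems are by-products of the same proof; see Appendix~\ref{app:other}. The first gives \cite[Theorem~3.4]{adago} when $\mu=0$.

\begin{thm}\label{thm:det}
Under Assumption~\ref{as:smooth}, run Algorithm~\ref{alg:adago} with exact gradients, $\mu\in[0,1)$, $\epsilon=T^{-1/2}$ and $\eta=T^{-q}$, where $q>0$. If $\Lambda\le T^{2q}$, then
\[
\frac1T\sum_{t=1}^T\norm{\nabla\cL(\Theta_{t-1})}_*\le\frac{3\Delta+5L/(1-\mu)}{\sqrt T}.
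\]
\end{thm}

The second gives the two parts of \cite[Theorem~3.5]{adago} when $p=1/2$ and $p=1$.

\begin{thm}\label{thm:batch}
Under Assumptions~\ref{as:smooth}--\ref{as:noise}, run Algorithm~\ref{alg:adago} with $\mu=0$, $b_t\ge t^p$, $\epsilon=T^{-1/2}$ and $\eta=T^{-q}$, where $0<p\le1$ and $q>0$. If $\Lambda(1+\ln T)\le T^{2q}$, then
\[
\frac1T\sum_{t=1}^T\E\norm{\nabla\cL(\Theta_{t-1})}_*\le\frac{3\Delta+5L}{\sqrt T}+\frac{6\kappa\sqrt r}{T^{p/2}}.
\]
\end{thm}

\section{Conclusions and Future Work}\label{sec:end}
The three convergence theorems for AdaGO follow from one pathwise inequality, Eq.~\eqref{eq:path}. The bound of Theorem~\ref{thm:main} holds, with the same proof, for any stepsize rule with $\alpha_t\ge\epsilon$ and $\E\sum_t\alpha_t^2\le2\epsilon^2T$. Such a rule may depend on the current minibatch and need not be monotone. As in \cite{adago}, the guaranteed progress comes from the floor $\epsilon$. The left side of Eq.~\eqref{eq:path} retains the actual stepsizes, so it may be a useful starting point for identifying problems on which the longer adaptive steps provably help.

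\appendix
\section{Useful Lemmas}\label{app:lemmas}

\begin{lem}\label{lem:descent}
Under Assumption~\ref{as:smooth}, let $\Theta,M\in\R^{m\times n}$, $g:=\nabla\cL(\Theta)$, $O:=\Orth(M)$ and $\alpha\ge0$. Then
\[
\alpha\norm{g}_*\le\cL(\Theta)-\cL(\Theta-\alpha O)+2\alpha\norm{M-g}_*+\frac L2\alpha^2 .
\]
In particular, $\norm{\nabla\cL(\Theta_0)}_*^2\le2L\Delta$.
\end{lem}
\begin{proof}
By Eq.~\eqref{eq:facts}, $\ip gO=\norm M_*-\ip{M-g}{O}\ge\norm g_*-2\norm{M-g}_*$. Substitute this into
\[
\cL(\Theta)-\cL(\Theta-\alpha O)=\int_0^\alpha\ip{\nabla\cL(\Theta-sO)}{O}\,ds\ge\int_0^\alpha\left(\ip gO-Ls\right)ds .
\]
For the last claim, take $\Theta=\Theta_0$, $M=g$ and $\alpha=\norm g_*/L$.
\end{proof}

\begin{lem}\label{lem:steps}
On every run of Algorithm~\ref{alg:adago}, $\sum_{t=1}^Ta_t^2\le\Lambda$ and $\sum_{t=1}^T\alpha_t^2\le\epsilon^2T+\eta^2\Lambda$.
\end{lem}
\begin{proof}
Since $1-x\le-\ln x$, we have $a_t^2=1-v_{t-1}^2/v_t^2\le\ln v_t^2-\ln v_{t-1}^2$. Sum over $t$, and use $v_T^2\le v_0^2+\gamma^2T$ and $\alpha_t^2\le\epsilon^2+\eta^2a_t^2$.
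\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $\beta:=1-\mu$ and $H_0:=0$. For $1\le t\le T+1$, let $g_t:=\nabla\cL(\Theta_{t-1})$, and define the noise-free momentum, its lag, and the potential by
\[
H_t:=\mu H_{t-1}+\beta g_t,\qquad d_t:=\norm{H_t-g_t}_*,\qquad \Phi_t:=\cL(\Theta_{t-1})-\cL_\star+\frac{d_t^2}{L}\ge0 .
\]
Since $d_1=\mu\norm{g_1}_*$, Lemma~\ref{lem:descent} gives $\Phi_1\le3\Delta$. For $0\le t\le T$, put $N_t:=M_t-H_t$.

\emph{The pathwise inequality.} We have $H_{t+1}-g_{t+1}=\mu(H_t-g_t)+\mu(g_t-g_{t+1})$, so Assumption~\ref{as:smooth} gives $d_{t+1}\le\mu d_t+\beta\,(L\alpha_t/\beta)$. Bounding $d_{t+1}^2$ by convexity of the square, and $2L\alpha_td_t$ by the AM--GM inequality,
\begin{equation}\label{eq:lag}
d_{t+1}^2+2L\alpha_td_t\le\left(\mu d_t^2+\frac{L^2\alpha_t^2}{\beta}\right)+\left(\beta d_t^2+\frac{L^2\alpha_t^2}{\beta}\right)=d_t^2+\frac{2L^2\alpha_t^2}{\beta}.
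\end{equation}
Now apply Lemma~\ref{lem:descent} with $\norm{M_t-g_t}_*\le d_t+\norm{N_t}_*$, followed by Eq.~\eqref{eq:lag} and $\beta\le1$:
\begin{align*}
\alpha_t\norm{g_t}_*&\le\cL(\Theta_{t-1})-\cL(\Theta_t)+2\alpha_td_t+\frac L2\alpha_t^2+2\alpha_t\norm{N_t}_*\\
&\le\Phi_t-\Phi_{t+1}+\frac{5L}{2\beta}\alpha_t^2+2\alpha_t\norm{N_t}_* .
\end{align*}
Summing over $t$ shows that, on every sample path,
\begin{equation}\label{eq:path}
\sum_{t=1}^T\alpha_t\norm{g_t}_*\le3\Delta+\frac{5L}{2\beta}\sum_{t=1}^T\alpha_t^2+2\sum_{t=1}^T\alpha_t\norm{N_t}_* .
\end{equation}

\emph{Taking expectations.} We have $N_0=0$ and $N_t=\mu N_{t-1}+\beta(G_t-g_t)$, where $N_{t-1}$ is determined by $G_1,\dots,G_{t-1}$. By Assumption~\ref{as:noise} and induction on $t$,
\[
\E\norm{N_t}_F^2=\mu^2\,\E\norm{N_{t-1}}_F^2+\beta^2\,\E\norm{G_t-g_t}_F^2\le(\mu^2+\beta)\beta\kappa^2\le\beta\kappa^2 .
\]
Hence $\E\norm{N_t}_*^2\le r\beta\kappa^2$. Lemma~\ref{lem:steps} gives $\sum_t\alpha_t^2\le\rho\epsilon^2T$ with $\rho:=1+\eta^2\Lambda/(\epsilon^2T)$, so by the Cauchy--Schwarz inequality,
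\[
\E\sum_{t=1}^T\alpha_t\norm{N_t}_*\le\sqrt{\rho\epsilon^2T}\,\sqrt{Tr\beta\kappa^2}=\epsilon T\kappa\sqrt{\rho r\beta}.
\]
Use $\alpha_t\ge\epsilon$ on the left of Eq.~\eqref{eq:path}, take expectations and divide by $\epsilon T$. For every $T$ and every choice of parameters, this gives
\begin{equation}\label{eq:general}
\frac1T\sum_{t=1}^T\E\norm{g_t}_*\le\frac{3\Delta}{\epsilon T}+\frac{5\rho L\epsilon}{2\beta}+2\kappa\sqrt{\rho r\beta}.
\end{equation}
With the parameters of the theorem, $1/(\epsilon T)=\epsilon/\beta=\sqrt\beta=T^{-1/4}$ and $\rho=1+\Lambda T^{-1/4-2q}\le2$. Since $2\sqrt2\le3$, the claim follows.
\end{proof}

\section{Proofs of Theorems~\ref{thm:det} and~\ref{thm:batch}}\label{app:other}
In both theorems $\epsilon^2T=1$ and $\eta^2\Lambda\le1$, so $\sum_t\alpha_t^2\le\rho\le2$.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Set $\kappa=0$ and $\epsilon=T^{-1/2}$ in Eq.~\eqref{eq:general}.
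\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Here $\beta=1$ and $N_t=G_t-g_t$, so $\E\norm{N_t}_*^2\le r\kappa^2t^{-p}$. By $\alpha_t\le\epsilon+\eta a_t$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:steps},
\[
\E\sum_{t=1}^T\alpha_t\norm{N_t}_*\le\kappa\sqrt r\left(\epsilon\sum_{t=1}^Tt^{-p/2}+\eta\Bigl(\Lambda\sum_{t=1}^Tt^{-p}\Bigr)^{1/2}\right)\le3\kappa\sqrt r\,T^{(1-p)/2}.
\]
The last step uses $\sum_{t=1}^Tt^{-p/2}\le2T^{1-p/2}$, $\sum_{t=1}^Tt^{-p}\le T^{1-p}(1+\ln T)$ and $\eta^2\Lambda(1+\ln T)\le1$. Insert this bound into the expectation of Eq.~\eqref{eq:path}, use $\alpha_t\ge\epsilon$ on the left, and divide by $\epsilon T=\sqrt T$.
\end{proof}

\end{document}
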